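\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\Nn}{\mathbb{N}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\Gr}{\mathbb{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wM}{\widehat{M}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ram}{Ram}
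\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Doubling for matrix Pick iterations with a nondegenerate attracting solution: a classification and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubling algorithms and the accelerated fixed-point iteration for discrete-time algebraic Riccati equations rest on a semigroup property. We determine which other matrix iterations have this property, among the rational Pick operators that have a Hermitian fixed point with a nonsingular derivative of spectral radius less than one. The property holds if and only if one linear fractional substitution makes the iteration linear. If the derivative is also primitive, there is a dichotomy. Either such a substitution exists, or the degrees of the iterates grow exponentially and the exact evaluation of the $k$th iterate takes $\Omega(k)$ arithmetic steps, even in parallel. Under these assumptions the second alternative holds for every nonlinear stochastic discrete-time Riccati equation with fewer inputs than states.
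\end{abstract}

\noindent\textbf{Key words.} discrete-time algebraic Riccati equation, stochastic Riccati equation, semigroup property, doubling algorithm, Pick function, degree growth

\medskip
\noindent\textbf{AMS subject classifications.} 15A24, 39B12, 39B42, 65H10, 32H50

\section{Introduction}

The subject of this paper is the fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\cR(X_k),\qquad k\ge 0,
\end{equation}
for a nonlinear matrix equation $X=\cR(X)$ with an $n\times n$ Hermitian unknown. Three standard operators are
\begin{subequations}\label{ops}
\begin{align}
\cR(X)&=H+A^HX(I+GX)^{-1}A,\label{dare}\\
\cR(X)&=\Pi_{11}(X)-\Pi_{12}(X)\Pi_{22}(X)^{-1}\Pi_{21}(X),\label{sdare}\\
\cR(X)&=Q-\textstyle\sum_{i} A_i^HX^{-1}A_i.\label{nme}
\end{align}
\end{subequations}
Here $H$ and $Q$ are Hermitian, $G=BR^{-1}B^H$, the matrix $R\in\C^{m\times m}$ is positive definite, the sums are finite, and
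\begin{equation}\label{Pi}
\Pi(X)=\begin{bmatrix}\Pi_{11}(X)&\Pi_{12}(X)\\ \Pi_{21}(X)&\Pi_{22}(X)\end{bmatrix}
:=\begin{bmatrix}H&S\\ S^H&R\end{bmatrix}+\sum_i \begin{bmatrix}A_i&B_i\end{bmatrix}^HX\begin{bmatrix}A_i&B_i\end{bmatrix}.
\end{equation}
The operator \eqref{dare} gives the discrete-time algebraic Riccati equation (DARE) of linear-quadratic control. The operator \eqref{sdare} gives the stochastic DARE of a system with $n$ states, $m$ inputs and multiplicative noise. In both problems the $k$-fold composition $\cR^{(k)}$ sends a terminal cost to the optimal cost over $k$ stages.

We write $\Hn$ for the set of Hermitian matrices, $\Nn$ for the positive semidefinite cone, $\|\cdot\|$ for the spectral norm and the operator norms it induces, and $\rho(\cdot)$ for the spectral radius. The upper half-plane is $\C_+$, and
\[
\im X:=(X-X^H)/(2\ii),\qquad \Un:=\{X\in\C^{n\times n}\mid \im X>0\}.
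\]

For the DARE all compositions have the same form,
\begin{equation}\label{flow}
\cR^{(k+1)}(X)=H_k+A_k^HX(I+G_kX)^{-1}A_k,
\end{equation}
and the triples $(A_k,G_k,H_k)$ are the powers of $(A,G,H)$ under an associative operation. Hence $X_k$ can be reached in $O(\log k)$ steps. This is the mechanism of the doubling algorithms \cite{anderson,cflw}; see \cite{poloni,llxll} for a survey and a recent general framework. Lin and Chiang \cite{lc} isolated it as the \emph{semigroup property} and verified it for the Stein equation, the DARE and the one-term case of \eqref{nme}, among others. Chiang and Fan \cite{cf} exploited the fact that \eqref{flow} holds for every initial matrix. Their accelerated fixed-point iteration (AFPI) computes several extremal solutions of the DARE from one sequence of triples.

It is natural to ask how far this technique reaches. For \eqref{sdare}, Guo and Liang \cite{gl} obtained an analogue of \eqref{flow}, but the sizes of their matrices grow exponentially with the number of compositions. Could a better choice of parameters avoid this growth? Are there other equations, unrelated to the known ones, that can be doubled?

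We answer these questions for \emph{Pick operators}, the rational operators that preserve Hermitian matrices and map $\Un$ holomorphically into its closure. All operators in \eqref{ops} are of this kind. Our standing assumption is the following.
\begin{enumerate}
\item[(A)] $\cR$ is holomorphic at a fixed point $X_*\in\Hn$, and the derivative $\cL:=\cR'(X_*)$ is nonsingular with $\rho(\cL)<1$.
\end{enumerate}
For the DARE, (A) holds when $A$ is nonsingular and $X_*$ is stabilizing. Our results for Pick operators satisfying (A) are as follows.
\begin{enumerate}
\item[(i)] The FPI has the semigroup property if and only if, for some $Z\in\Hn$, the substitution
\[
Y=(X-X_*)\bigl(I+Z(X-X_*)\bigr)^{-1}
\]
turns it into $Y_{k+1}=\cL(Y_k)$ (Theorem~\ref{thmA}). For a controllable DARE, $Z^{-1}$ is the gap between the maximal and the minimal solution.
\item[(ii)] Suppose that $\cL$ is \emph{primitive}, that is, some power of $\cL$ maps every nonzero matrix in $\Nn$ to a positive definite one. If no such $Z$ exists, then the degree of $\cR^{(k)}$ grows exponentially (Theorem~\ref{thmB}). Every exact arithmetic algorithm for $\cR^{(k)}$ then needs $\Omega(k)$ steps (Corollary~\ref{cost}).
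\item[(iii)] For primitive $\cL$ and $X_*\ge0$, this lower bound holds for every nonaffine operator \eqref{sdare} with $m<n$ (Theorem~\ref{thmS}). The operator \eqref{nme} has the semigroup property only if its sum reduces to one term (Theorem~\ref{thmN}).
\end{enumerate}

For $n=1$ the degree is multiplicative under composition, and the resulting bound on acceleration is due to Kung \cite{kung}. In several variables common factors can cancel, and bounded, polynomial and exponential growth all occur \cite{bv}. Diller and Favre \cite{df} classified the growth for birational maps of surfaces. Hu \cite{hu} recently excluded growth between polynomial and exponential for dominant rational maps in any dimension. Special rational inner maps of the bidisk, which are two-variable relatives of Pick operators, were studied in \cite{pr,st}. These works do not decide which type of growth a given matrix equation has. The new point here is that the Pick property severely restricts cancellation.

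Section~\ref{sec2} contains definitions and three lemmas on Pick functions. The classification is proved in Section~\ref{sec3} and the lower bound in Section~\ref{sec4}; the two proofs are independent. Section~\ref{sec5} treats the operators \eqref{ops} and gives examples on the role of the hypotheses. Section~\ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

\subsection{Pick operators and the semigroup property}

A \emph{rational operator} is an $n\times n$ matrix $\cR(X)$ of rational functions of the entries of $X\in\C^{n\times n}$. We write $\cR=N/q$, where the scalar polynomial $q$ is the least common denominator, and put $\deg\cR:=\max\{\deg N,\deg q\}$. The operator is holomorphic exactly where $q\ne0$. The degree is submultiplicative under composition.

\begin{definition}
A rational operator $\cR$ is a \emph{Pick operator} if $\cR(X^H)=\cR(X)^H$, and $\cR$ is holomorphic on $\Un$ with $\im\cR(X)\ge0$ there.
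\end{definition}

Since $X\mapsto -X^{-1}$ preserves $\Un$, \eqref{nme} is a Pick operator. For \eqref{sdare}, let $X\in\Un$. If $\Pi_{22}(X)u=0$, then taking the imaginary part of $u^H\Pi_{22}(X)u$ gives $B_iu=0$ for all $i$, so $Ru=0$ and $u=0$. Moreover, $\cR(X)=V^H\Pi(X)V$ with $V=[I;\,-\Pi_{22}(X)^{-1}\Pi_{21}(X)]$, where the semicolon stacks blocks vertically. Thus \eqref{sdare} and its special case \eqref{dare} are Pick operators.

The next definition combines the associative rule of \cite{lc} with a formula, such as \eqref{flow}, that recovers the compositions from the parameters.

\begin{definition}\label{semi}
The FPI \eqref{fpi} has the \emph{semigroup property} if there are a subset $\mathbb K$ of some $\R^d$, an associative operation $F$ on $\mathbb K$, an element $\mathbb X_0\in\mathbb K$ and a rational matrix function $E(\mathbb X,X)$ such that
\[
\cR^{(k+1)}(X)=E(\mathbb X_k,X),\qquad \mathbb X_{k+1}:=F(\mathbb X_k,\mathbb X_0),\qquad k\ge0.
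\]
It is understood that the denominator of $E(\mathbb X_k,\cdot)$ is not identically zero.
\end{definition}

No regularity of $F$ is required, and all these data may depend on $\cR$ in any way. For $Z\in\Hn$ let
\[
\cM_Z(Y):=Y(I+ZY)^{-1}.
\]
On $\Un$ we have $\cM_Z(Y)=(Y^{-1}+Z)^{-1}$. Hence $\cM_Z$ maps $\Un$ onto itself, and $\cM_Z\circ\cM_W=\cM_{Z+W}$.

\begin{definition}
The operator $\cR$ is \emph{linearizable} at $X_*$ if, for some $Z\in\Hn$,
\begin{equation}\label{lin}
\cM_Z\bigl(\cR(X)-X_*\bigr)=\cL\bigl(\cM_Z(X-X_*)\bigr).
\end{equation}
\end{definition}

Write $\cR(X_*+Y)=X_*+\cL(Y)+\cR_2(Y)+O(\|Y\|^3)$ with $\cR_2$ quadratic. The second-order terms of \eqref{lin} give
\begin{equation}\label{second}
\cR_2(Y)=\cL(Y)Z\cL(Y)-\cL(YZY).
\end{equation}

\begin{lemma}\label{basic}
Let $\cR$ be a Pick operator.
\begin{enumerate}
\item[(i)] If $\im X\ge yI$ with $y>0$, then $\|\cR'(X)\|\le 4\|\im\cR(X)\|/y$.
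\item[(ii)] If $\cR$ is a polynomial, then it is affine.
\item[(iii)] If {\rm(A)} holds, then $\cL(\Nn)\subseteq\Nn$ and $\cR(\Un)\subseteq\Un$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|v\|=1$ and $\|Y\|\le1$. The function $w\mapsto v^H\cR(X+wY)v$ has nonnegative imaginary part for $|w|<y$. By Carath\'eodory's inequality its derivative at $0$ has modulus at most $2\|\im\cR(X)\|/y$. The norm of a matrix is at most twice its numerical radius.

(ii) For $P>0$ the polynomial $t\mapsto v^H\cR(tP)v$ has nonnegative imaginary part on $\C_+$, so its degree is at most one. The higher homogeneous parts of $\cR$ thus vanish at all $P>0$, and therefore identically.

(iii) The first claim follows from $\im\cR(X_*+\ii\varepsilon P)=\varepsilon\cL(P)+O(\varepsilon^2)$ for $P>0$. If $v^H(\im\cR)v$ vanished at a point of $\Un$ for some $v\neq0$, then $v^H\cR v$ would be constant by the open mapping theorem. This contradicts the surjectivity of $\cL$.
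\end{proof}

\subsection{Some estimates along Pick curves}

A \emph{Pick curve} is a rational matrix function $\Gamma(t)$ of one variable with $\Gamma(\bar t)=\Gamma(t)^H$ and $\Gamma(\C_+)\subseteq\Un$. By the Nevanlinna representation \cite{gt},
\begin{equation}\label{nev}
\Gamma(t)=C_0+C_\infty t+\sum_{j\ge1} \frac{C_j}{t_j-t}
\end{equation}
with finitely many distinct real $t_j$, $C_0\in\Hn$ and $C_\infty,C_j\in\Nn$. Under (A), the composition $\cR\circ\Gamma$ is again a Pick curve. Its value at a real $t$ always means the value of this rational function, even if $\cR$ is undefined at $\Gamma(t)$.

\begin{lemma}\label{along}
Let $\cR$ be a Pick operator and $\Gamma$ a Pick curve. For $t\in\C_+$,
\[
\|\cR'(\Gamma(t))\|\le 4(1+|t|^2)\,\bigl\|(\im\Gamma(\ii))^{-1}\bigr\|\,\frac{\|\im\cR(\Gamma(t))\|}{\im t}.
\]
In particular, every finite pole of the rational function $\cR'\circ\Gamma$ is a pole of $\cR\circ\Gamma$.
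\end{lemma}

\begin{proof}
From \eqref{nev} and $|t_j-t|^2\le(1+|t|^2)(1+t_j^2)$ we obtain $\im\Gamma(t)\ge\frac{\im t}{1+|t|^2}\im\Gamma(\ii)$. Now apply Lemma~\ref{basic}(i). The poles of $\cR'\circ\Gamma$ are real, and the right-hand side is bounded near a real point at which $\cR\circ\Gamma$ is finite.
\end{proof}

\begin{lemma}\label{harm}
The following estimates hold for all Pick curves $\Gamma$.
\begin{enumerate}
\item[(i)] For each compact $K\subset\C_+$ there is $c=c(K,n)>0$ with $\|\Gamma(t)\|\ge c\|\Gamma(\ii)\|$ on $K$.
\item[(ii)] There is $c_0=c_0(n)\ge1$ such that every interval $(a,b)$ contains a point $x$ with
\[
\sup_{y>0}\|\Gamma(x+\ii y)\|\le c_0\sup_{y\ge b-a}\|\Gamma(a+\ii y)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By polarization there are finitely many unit vectors $v_l$ such that $\max_l|v_l^HXv_l|$ is a norm on $\C^{n\times n}$. The function
\[
u(t):=\sum_l\operatorname{Re}\sqrt{-\ii\, v_l^H\Gamma(t)v_l}
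\]
is positive and harmonic on $\C_+$. Each square root has its argument in $(-\pi/4,\pi/4)$, so $u$ is comparable to $\|\Gamma\|^{1/2}$, with constants depending only on $n$. Thus (i) follows from Harnack's inequality.

For (ii), an affine change of $t$ gives $(a,b)=(0,1)$. For $y\ge1$, Harnack's inequality bounds $u(x+\ii y)$ by a constant times $u(\ii y)$. For $y\le1$, write $u$ as $\alpha y$ plus the Poisson integral of a positive measure $\mu$. The term $\alpha y$ and the part of $\mu$ outside $[-1,2]$ contribute $O(u(\ii))$. The remaining part has mass $O(u(\ii))$, and its Poisson integral is dominated by its Hardy--Littlewood maximal function. By the weak-type inequality \cite[Chapter I]{garnett}, this maximal function is $O(u(\ii))$ at some $x\in(0,1)$.
\end{proof}

\section{Iterations with the semigroup property}\label{sec3}

\begin{theorem}\label{thmA}
For a Pick operator satisfying {\rm(A)}, conditions {\rm(i)--(iii)} are equivalent.
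\begin{enumerate}
\item[(i)] The FPI \eqref{fpi} has the semigroup property.
\item[(ii)] $\liminf_{k\to\infty}\deg\cR^{(k)}<\infty$.
\item[(iii)] $\cR$ is linearizable at $X_*$.
\end{enumerate}
\end{theorem}

The substance of the theorem is (ii)$\Rightarrow$(iii). We shall find an invariant affine variety, show that it is an affine space, and identify it with the domain of some $\cM_Z$. After a translation we assume that $X_*=0$.

\subsection{Persistence of ramification}

Let $\Gr$ be the Grassmannian of $n$-dimensional subspaces of $\C^{2n}$. We identify $X$ with $\spn[I;X]$ and use the following standard facts \cite{gh,hartshorne}. The variety $\Gr$ is smooth and projective, $\Pic\Gr=\mathbb Z\,\cO(1)$, and the canonical bundle is $\cO(-2n)$. The sections of $\cO(1)$ are the alternating $n$-forms $\omega$ on $\C^{2n}$. Evaluated on the columns of $[I;X]$, they are the linear combinations $\omega(X)$ of the minors of $X$, including the constant $1$. The complement of a hypersurface in $\Gr$ is affine. A rational self-map of $\Gr$ is regular outside a set of codimension at least two. The involution $X\mapsto X^H$ extends to $\Gr$, and we call its invariant sets \emph{symmetric}.

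For a rational operator $g$ with dense image, define $e(g)$ by $g^*\cO(1)=\cO(e(g))$. Let $\Ram(g)$ be the divisor of zeros of the Jacobian determinant of $g$, computed in local charts of $\Gr$. Then
\begin{equation}\label{RH}
\deg\Ram(g)=2n\bigl(e(g)-1\bigr),\qquad e(g)\le n\deg g.
\end{equation}
The first relation is the ramification formula. The second holds because, for $g=N/q$, the maximal minors of $[qI;N]$ have degree at most $n\deg g$.

Put $D_k:=\Ram(\cR^{(k)})$. Since $\cL$ is nonsingular, the support of $D_k$ does not contain $0$.

\begin{lemma}\label{mono}
$D_k\le D_{k+1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $E$ be a component of $D_k$. Consider the chart $Y\mapsto\spn[-Y;I]$, in which $X=-Y^{-1}$. Its complement is an irreducible hypersurface through $X=0$, so $E$ meets the chart. A general line $Y_0+tP$ meets $E$ transversally, at a parameter $t_0\in\C$, in a point that lies on no other component of $D_k+D_{k+1}$ and at which $\cR^{(k)}$ and $\cR^{(k+1)}$ are regular as maps into $\Gr$. We may take $Y_0\in\Hn$ and $P>0$, because such pairs are Zariski dense. Then
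\[
\Gamma_l(t):=\cR^{(l)}\bigl(-(Y_0+tP)^{-1}\bigr),\qquad l\ge0,
\]
are Pick curves.

Choose $s\in\R$ such that the points $\Gamma_k(t_0),\Gamma_{k+1}(t_0)\in\Gr$ lie in the chart $\chi(X)=(sI-X)^{-1}$. If $t_0$ is not real, every $s$ will do. If $t_0$ is real, each of the points is $\spn[V_1;V_2]$ with $V_1^HV_2$ Hermitian. Then $\det(sV_1-V_2)\ne0$ at $s=\ii$, and hence at all but finitely many real $s$.

Let $J_l(t)$ be the Jacobian determinant of $Y\mapsto\chi(\cR^{(l)}(-Y^{-1}))$ at $Y_0+tP$. For $l=k,k+1$, its order at $t_0$ is the multiplicity of $E$ in $D_l$. With the Pick operator $\widetilde\cR:=\chi\circ\cR\circ\chi^{-1}$, the chain rule gives
\[
J_{k+1}(t)=\det\widetilde\cR'\bigl(\chi(\Gamma_k(t))\bigr)\,J_k(t).
\]
The curve $\chi\circ\Gamma_{k+1}$ is finite at $t_0$. By Lemma~\ref{along}, the first factor on the right has no pole there.
\end{proof}

\subsection{An invariant affine space}

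\begin{lemma}\label{inv}
Assume condition {\rm(ii)} of Theorem~\ref{thmA}. There is a symmetric hypersurface $\cE\subset\Gr$ such that $U:=\Gr\setminus\cE$ has the following properties.
\begin{enumerate}
\item[(i)] $0\in U$, and $\cR$ is a regular map of $U$ into itself.
\item[(ii)] $U$ is isomorphic to $\C^{n^2}$ as an algebraic variety.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{RH} and Lemma~\ref{mono}, $D_k$ equals a fixed divisor $D$ for all large $k$, and the numbers $e(\cR^{(k)})$ are bounded.

(i) Suppose first that $D\ne0$, and let $\cE$ be its support. Let $x\in U$ be a point at which $\cR$ is regular. Since $D_1\le D$, the map $\cR$ is locally biholomorphic at $x$. Near $x$ we therefore have $D=D_{k+1}=\cR^*D_k=\cR^*D$ for large $k$, which shows that $\cR(x)\in U$. The remaining points of $U$ form a set of codimension at least two. As $U$ is smooth and affine, $\cR$ extends across them as a map into $U$.

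Now suppose that $D=0$, so that $e(\cR)=1$. Pulling back sections defines a linear map $\Lambda$ of the space of sections of $\cO(1)$, with
\[
(\Lambda\omega)(X)=w(X)\,\omega(\cR(X)),\qquad w:=\Lambda1.
\]
The divisor of $w$ is the pull-back of the divisor at infinity. It is symmetric and misses $0$, and we normalize $w(0)=1$. Near $0$ the iterates tend to $0$ geometrically. Hence $\Lambda^k1=\prod_{j<k}w\circ\cR^{(j)}$ converges to a section $\omega_\infty$ with $\omega_\infty(0)=1$ and $\Lambda\omega_\infty=\omega_\infty$. This section is real on $\Hn$. Let $\cE$ be its zero set. The coordinate functions $\omega/\omega_\infty$ of $U$ pull back to the regular functions $\Lambda\omega/\omega_\infty$, as required.

(ii) Let $\mathcal A$ be the algebra of regular functions on $U$. The map $u\mapsto u\circ\cR$ is an injective endomorphism of $\mathcal A$. For fixed $u$, the functions $u\circ\cR^{(k)}$ have poles of bounded order along $\cE$, because $e(\cR^{(k)})$ is bounded. So they span a finite-dimensional space. It follows that
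\[
\mathcal A=\bigoplus_{\alpha\ne0}\mathcal A_\alpha,\qquad \mathcal A_\alpha\mathcal A_\beta\subseteq\mathcal A_{\alpha\beta},
\]
where $\mathcal A_\alpha$ is the generalized eigenspace for $\alpha$. Every invariant subspace splits accordingly. This applies to the powers of the ideal $\mathfrak m$ of functions vanishing at $0$. The eigenvalues on $\mathfrak m^s/\mathfrak m^{s+1}$ have modulus at most $\rho(\cL)^s$, and a nonzero function vanishes to finite order. Hence
\begin{equation}\label{graded}
\mathcal A_\alpha\cap\mathfrak m^s=\{0\}\qquad\text{if }\rho(\cL)^s<|\alpha|.
\end{equation}
Choose generalized eigenvectors $y_1,\dots,y_{n^2}\in\mathfrak m$ that give a basis of $\mathfrak m/\mathfrak m^2$. Let $u\in\mathcal A_\alpha$, take $s$ as in \eqref{graded}, and write $u$ as a polynomial in the $y_j$ plus an element of $\mathfrak m^s$. Taking components in $\mathcal A_\alpha$ removes the second summand and some monomials of the first. Thus $\mathcal A=\C[y_1,\dots,y_{n^2}]$. The generators are algebraically independent since $\dim U=n^2$.
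\end{proof}

The counting step in the next proof is Nogin's characterization of the minimum-weight words of Grassmann codes \cite{nogin}. We include the short argument.

\begin{lemma}\label{cell}
Let $\cE\subset\Gr$ be a hypersurface whose complement $U$ is isomorphic to $\C^{n^2}$. Then $\cE$ is the zero set of an exterior product of $n$ linear forms.
\end{lemma}

\begin{proof}
The invertible regular functions on $U$ are constant, and $\Pic U=0$. Hence the classes of the components of $\cE$ form a basis of $\Pic\Gr$. So $\cE$ is the zero set of one alternating $n$-form $\omega\ne0$.

For a nonzero alternating $j$-form $\xi$ over any field, let $r(\xi)$ be the rank of the linear map $v\mapsto\xi(v,\cdot,\dots,\cdot)$. The form descends to the quotient by the kernel of this map. Thus $r(\xi)\ge j$, with equality only if $\xi$ is a product of $j$ linear forms.

Suppose that $r(\omega)>n$. The form $\omega$, the isomorphism $U\cong\C^{n^2}$ and its inverse are defined over a finitely generated subring of $\C$. Adjoin the inverse of a nonzero minor that witnesses $r(\omega)>n$, and reduce modulo a maximal ideal. We obtain a field with $\tau<\infty$ elements and a form $\bar\omega$ over it, with $r(\bar\omega)>n$, that is nonzero on exactly $\tau^{n^2}$ subspaces of dimension $n$. The number of tuples with $\bar\omega(v_1,\dots,v_n)\ne0$ is therefore
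\[
\tau^{n^2}\prod_{j=1}^n(\tau^n-\tau^{n-j})=\prod_{j=1}^n(\tau^{2n}-\tau^{2n-j}).
\]
On the other hand, choose $v_1,v_2,\dots$ in turn so that the contracted form stays nonzero. When the current form is a $j$-form $\xi$, there are $\tau^{2n}-\tau^{2n-r(\xi)}\ge\tau^{2n}-\tau^{2n-j}$ choices. The inequality is strict at the first step, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
(i)$\Rightarrow$(ii): The degree of $E(\mathbb X_k,\cdot)$ is bounded by that of $E$.

(ii)$\Rightarrow$(iii): By Lemmas~\ref{inv} and \ref{cell}, $\cE$ is the zero set of a section $\det(W_1+W_2X)$. Since $0\notin\cE$, we may take it to be $\det(I+ZX)$. By symmetry $\det(I+Z^HX)$ is the same section, and comparison of linear terms gives $Z=Z^H$. The operator $\cM_Z$ is the automorphism of $\Gr$ induced by $\left[\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right]$, and it maps $U$ onto $\C^{n\times n}$. So $\cM_Z\circ\cR\circ\cM_{-Z}$ is a polynomial Pick operator. It fixes $0$ with derivative $\cL$, and by Lemma~\ref{basic}(ii) it equals $\cL$.

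(iii)$\Rightarrow$(i): Let $\mathbb K$ be the set of linear maps of $\Hn$ under composition, let $\mathbb X_0=\cL$, and put $E(\mathbb X,X)=\cM_{-Z}(\mathbb X(\cM_Z(X)))$.
\end{proof}

\section{A lower bound for the acceleration of fixed-point iteration}\label{sec4}

An algorithm with $O(\log k)$ steps can produce degrees that are polynomial in $k$. Theorem~\ref{thmA} therefore leaves room for accelerations that are not based on a semigroup. For primitive $\cL$ the next theorem excludes them.

\begin{theorem}\label{thmB}
Let $\cR$ be a Pick operator satisfying {\rm(A)}, with $\cL$ primitive. If $\cR$ is not linearizable at $X_*$, then there are $c>0$ and $\beta>1$ such that
\[
\deg\cR^{(k)}\ge c\,\beta^k\qquad\text{for all }k\ge1.
\]
\end{theorem}

We shall restrict $\cR^{(k)}$ to a line and show that every cluster of poles splits in two within a bounded number of steps. A cluster that fails to split will produce a line that is invariant under $\cR$ and carries no zero of $q$. This forces $\cR$ to be linear.

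\subsection{Normalization of the operator}

Conjugation by a translation, a congruence or some $\cM_Z$ changes the degrees of the iterates only by bounded factors. We translate so that $X_*=0$. Conjugations of the other two kinds then preserve the hypotheses of the theorem.

Let $\lambda:=\rho(\cL)$. By the Perron--Frobenius theorem for primitive maps of a cone \cite[Chapter 1]{bp}, there are $P>0$ and a linear functional $\phi$, positive on $\Nn\setminus\{0\}$, such that
\begin{equation}\label{pf}
\cL(P)=\lambda P,\qquad \phi\circ\cL=\lambda\phi,\qquad \phi(P)=1,\qquad \lambda^{-k}\cL^k(Y)\to\phi(Y)P.
\end{equation}
After a congruence, $P=I$. Then $\|\cL\|=\|\cL(I)\|=\lambda$ by the Russo--Dye theorem \cite[Section 2.3]{bhatia}. Fix $\theta\in(\lambda,\sqrt\lambda)$. There are $\eta>0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{ball}
q(X)\ne0\quad\text{and}\quad\kappa\|X\|\le\|\cR(X)\|\le\theta\|X\|\qquad\text{for }\|X\|\le\eta.
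\end{equation}
On this ball we use the Koenigs function
\[
h:=\lim_{k\to\infty}\lambda^{-k}\,\phi\circ\cR^{(k)}.
\]
The limit is uniform, since consecutive terms differ by $O((\theta^2/\lambda)^k)$. Clearly $h\circ\cR=\lambda h$ and $h'(0)=\phi$.

For a compactly supported measure $M$ on $\R$ with values in $\Nn$, put
\[
\wM(t):=\int\frac{dM(s)}{s-t},\qquad\text{so that}\qquad \|\wM(t)\|\le\frac{\|M(\R)\|}{\operatorname{dist}(t,\operatorname{supp}M)}.
\]
Let $\mathcal C$ be the set of these transforms with $M(\R)=I$. By the Nevanlinna representation, $\mathcal C$ consists of the holomorphic maps $\C_+\to\Un$ that extend holomorphically to a neighborhood of $\infty$, with Hermitian values at real points and with expansion $-I/t+O(t^{-2})$.

\begin{lemma}\label{axis}
At most one $\Gamma\in\mathcal C$ satisfies $h(\Gamma(t))=-1/t$ near $\infty$. If it exists, then $\Gamma(t)=(W-tI)^{-1}$ for some $W\in\Hn$, and $\cR(\Gamma(\lambda t))=\Gamma(t)$.
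\end{lemma}

\begin{proof}
For $u(t)=-t^{-1}-a_1t^{-2}-a_2t^{-3}-\cdots$ put $\var u:=a_2-a_1^2$. If $\Gamma\in\mathcal C$, then $\lambda^{-k}\phi\circ\cR^{(k)}\circ\Gamma$ is the transform of a probability measure, and $\var$ gives its variance. Letting $k\to\infty$, we get $\var(h\circ\Gamma)\ge0$.

For $W\in\Hn$, the curve $\Gamma_W(t):=(W-tI)^{-1}=-It^{-1}-Wt^{-2}-W^2t^{-3}-\cdots$ lies in $\mathcal C$. Insert it into the Taylor series of $h$. The coefficient $a_1$ of $h\circ\Gamma_W$ is $\phi(W)$ plus a constant, and $a_2$ is $\phi(W^2)$ plus an affine function of $W$. Hence $\psi(W):=\var(h\circ\Gamma_W)$ is nonnegative and strictly convex on the hyperplane $a_1=0$. It has at most one zero there.

Now let $\Gamma=\wM\in\mathcal C$ and put
\[
W:=\int s\,dM,\qquad V:=\int s^2\,dM-W^2=\int(sI-W)\,dM\,(sI-W)\ge0.
\]
Then $\Gamma=\Gamma_W-Vt^{-3}+O(t^{-4})$, so that $\var(h\circ\Gamma)=\psi(W)+\phi(V)$. If $h\circ\Gamma=-1/t$, then $a_1=0$, $\psi(W)=0$ and $V=0$. The first two conditions determine $W$. The third gives $(sI-W)\,dM(s)=0$, whence $\Gamma=\Gamma_W$. Finally, $\cR(\Gamma(\lambda t))$ lies in $\mathcal C$ and satisfies the same equation as $\Gamma$, so it equals $\Gamma$.
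\end{proof}

If this curve exists, we replace $\cR$ by $\cM_{-W}\circ\cR\circ\cM_W$ and choose the constants in \eqref{ball} anew. The curve becomes $-I/t$, and $\cR(sI)=\lambda sI$. By Lemma~\ref{basic}(i) and symmetry, the rational function $s\mapsto\cR'(sI)$ is then bounded off the real axis, so it is constant. We may thus assume the following.
\begin{enumerate}
\item[(N)] If $\Gamma\in\mathcal C$ and $h\circ\Gamma=-1/t$, then $\Gamma=-I/t$. In that case $\cR(sI)=\lambda sI$ and $\cR'(sI)=\cL$ whenever $q(sI)\ne0$.
\end{enumerate}

\subsection{The iteration on a general line}

Put $\delta:=\kappa\eta/2$. For $X_0\in\Hn$ with $\|X_0\|<\delta/2$, consider the Pick curves
\[
\Gamma_k(t):=\cR^{(k)}\Bigl(X_0-\frac{\delta}{2t}I\Bigr),\qquad k\ge0.
\]
Let $\Delta\subset\C^{n\times n}$ be the set where $q=0$ or $\det\cR'=0$. It is an algebraic hypersurface or is empty. The next lemma says that, on a convergent orbit, a zero of $q$ can be cancelled only shortly after an earlier visit to $\Delta$.

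\begin{lemma}\label{generic}
One can choose $X_0$ and an integer $\ell\ge1$ with the following property. Let $k\ge\ell$ and $t\in\C$. Suppose that $\Gamma_k(t)$ and $\Gamma_{k+1}(t)$ are finite, $q(\Gamma_k(t))=0$, and $\Gamma_j(t)\to0$ as $j\to\infty$. Then $\Gamma_j(t)\in\Delta$ for some $j$ with $k-\ell\le j<k$.
\end{lemma}

\begin{proof}
For a component $E$ of $\Delta$, let $\Sigma_E$ be the set of $l\ge0$ for which the rational function $q\circ\cR^{(l)}$ vanishes along $E$. Take $\ell$ larger than all elements of those $\Sigma_E$ that are finite. Let $\mathcal Z$ be the union of the set $\{q=0,\ N=0\}$, the indeterminacy sets of all $q\circ\cR^{(l)}$, and the intersections of each $E$ with the zero divisors of $q\circ\cR^{(l)}$ for $l\notin\Sigma_E$. This is a countable union of algebraic sets of codimension at least two.

The map $\cR^{(j)}$ is locally biholomorphic on the set of $X$ for which $X,\cR(X),\dots,\cR^{(j-1)}(X)$ avoid $\Delta$. The preimage of $\mathcal Z$ in that set thus has codimension at least two. For almost every $X_0\in\Hn$, the line $X_0+\C I$ misses these preimages for all $j\ge0$. Fix such an $X_0$ with $\|X_0\|<\delta/2$.

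Let $t\ne0$ be as in the statement, and let $j\le k$ be the first index with $x:=\Gamma_j(t)\in\Delta$. Then $x\in E\setminus\mathcal Z$ for some component $E$. Consequently $q\circ\Gamma_{j+l}$ takes the value $(q\circ\cR^{(l)})(x)$ at $t$, and this value is zero exactly when $l\in\Sigma_E$. Since the orbit tends to $0$ and $q(0)\ne0$, the set $\Sigma_E$ is finite. It contains $k-j$, so $k-j\le\ell$. If $j=k$, then $q(x)=0$ and $N(x)\ne0$, and $\Gamma_{k+1}$ would have a pole at $t$. Hence $j<k$.

For $t=0$ the hypotheses hold for at most finitely many $k$. We exclude these by enlarging $\ell$.
\end{proof}

\subsection{Splitting of poles}

Let $\Gamma$ be a Pick curve. A real number $x$ is a \emph{cut} of $\Gamma$ if $\|\Gamma(x+\ii y)\|\le\delta$ for all $y>0$. The bound then holds on the whole vertical line and at $\infty$. A \emph{cell} of $\Gamma$ is a compact interval that contains a pole and whose endpoints are cuts. A cell \emph{splits} if some cut divides it into two cells. The \emph{strip} of a cell $K$ is $K+\ii\R$.

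\begin{lemma}\label{persist}
A cell of $\Gamma$ is a cell of $\cR^{(j)}\circ\Gamma$ for every $j\ge0$, and $\|\cR^{(j)}\circ\Gamma\|\le\theta^j\delta$ on the sides of its strip.
\end{lemma}

\begin{proof}
The bound follows from \eqref{ball}. If $\cR\circ\Gamma$ had no pole in the cell, the maximum principle would give $\|\cR\circ\Gamma\|\le\delta$ on the strip. But $\|\Gamma\|=\eta$ at some point of the strip, and there $\|\cR\circ\Gamma\|\ge\kappa\eta=2\delta$. Induction on $j$ finishes the proof.
\end{proof}

\begin{proposition}\label{split}
If $q$ is not constant, there is an integer $\nu\ge1$ such that, for all $k$, every cell of $\Gamma_k$ splits as a cell of $\Gamma_{k+\nu}$.
\end{proposition}

\begin{proof}
Suppose not. For each $j\ge1$ there is then a cell $K_j$ of some $\Gamma_{k_j}$ that does not split for $\Gamma_{k_j+2j}$. By Lemma~\ref{persist} it splits for none of the curves
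\[
\Gamma_{j,p}:=\Gamma_{k_j+j+p},\qquad -j\le p\le j.
\]
Let $J_{j,p}$ be the convex hull of the poles of $\Gamma_{j,p}$ in $K_j$. Let $M_{j,p}$ be the measure on these poles for which $\wM_{j,p}$ is the corresponding part of \eqref{nev}, and put $C_{j,p}:=M_{j,p}(\R)$. Below, $p$ is fixed while $j\to\infty$. We allow an increasing affine change of $t$ that depends on $j$ but not on $p$. Such a change preserves cuts and cells, and multiplies $C_{j,p}$ by a positive number.

Put $\delta_1:=\delta/c_0$, and let $a_{j,p}$ be the left endpoint of $J_{j,p}$. There is no cut in the interior of $J_{j,p}$. So Lemma~\ref{harm}(ii) gives
\begin{equation}\label{nocut}
\sup_{y\ge|J_{j,p}|}\|\Gamma_{j,p}(a_{j,p}+\ii y)\|>\delta_1\qquad\text{if }|J_{j,p}|>0.
\end{equation}

\emph{Step 1: limits after rescaling.} Fix an integer $p_0$. We claim that every subsequence has a further subsequence along which, after affine changes of $t$, the following hold for some $\varrho>0$ and all $p\ge p_0$.
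\begin{enumerate}
\item[(a)] The intervals $J_{j,p}$ converge to an interval or a point $J_p\subseteq[-\varrho,\varrho]$. The measures $M_{j,p}$ converge weakly to a measure $M_p$, and $M_{p_0}\ne0$.
\item[(b)] $\Gamma_{j,p}\to\wM_p$ locally uniformly in $\C\setminus J_p$.
\item[(c)] $\|\wM_p\|\le\eta$ and $\wM_{p+1}=\cR\circ\wM_p$ for $|t|>\varrho$. In particular, $M_{p+1}(\R)=\cL(M_p(\R))$.
\item[(d)] $|J_p|\le\|M_p(\R)\|/\delta_1$.
\end{enumerate}
The rescaling is in the spirit of Zalcman's lemma \cite{zalcman}. The curve $\Gamma_{j,p_0}$ has a pole at $a_{j,p_0}$, and its value at $\infty$ tends to zero. So for large $j$ there is a largest $y_j>0$ with $\|\Gamma_{j,p_0}(a_{j,p_0}+\ii y_j)\|=\delta_1$. By \eqref{nocut}, $|J_{j,p_0}|<y_j$. Change $t$ so that $a_{j,p_0}=0$ and $y_j=1$. Then
\[
J_{j,p_0}\subseteq[0,1],\qquad\|\Gamma_{j,p_0}(\ii)\|=\delta_1,\qquad\|C_{j,p_0}\|\le2\delta_1,
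\]
where the last bound comes from $\im\Gamma_{j,p_0}(\ii)\ge C_{j,p_0}/2$.

On the sides of the strip of $K_j$ we have $\|\Gamma_{j,p_0}\|\le\theta^{j+p_0}\delta\to0$. By Lemma~\ref{harm}(i), the endpoints of $K_j$ tend to $-\infty$ and $+\infty$. The remainder $\Gamma_{j,p_0}-\wM_{j,p_0}$ is rational, has no pole in the strip or at $\infty$, and tends to zero uniformly on the sides. It therefore tends to zero uniformly on the strip.

It follows that for some $\varrho>1$ and all large $j$ we have $\|\Gamma_{j,p_0}\|\le\eta$ on the part of the strip where $|t|\ge\varrho$. By \eqref{ball} the same holds for $\Gamma_{j,p}$ with $p\ge p_0$. Hence $J_{j,p}\subseteq[-\varrho,\varrho]$, and integration over $|t|=\varrho$ gives $\|C_{j,p}\|\le\varrho\eta$. As before, $\Gamma_{j,p}-\wM_{j,p}\to0$ uniformly on the strip. A diagonal subsequence now gives (a)--(c); note that $\|\wM_{p_0}(\ii)\|=\delta_1$. Finally, if $|J_{j,p}|>0$, then \eqref{nocut} yields $\delta_1\le\|C_{j,p}\|/|J_{j,p}|+o(1)$. This proves (d).

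\emph{Step 2: identification of the limit.} Let $C$ be a limit point of $C_{j,0}/\phi(C_{j,0})$. Apply Step 1 with $p_0=-l$ to a subsequence converging to $C$. By (c), $C=\lambda^{-l}\cL^l(C')$ for some $C'\ge0$ with $\phi(C')=1$. Such matrices $C'$ form a compact set and $l$ is arbitrary. So \eqref{pf} gives $C=I$.

Now apply Step 1 with $p_0=0$, and keep the resulting subsequence. We have $M_p(\R)=\gamma\lambda^pI$ for some $\gamma>0$, and $|J_p|\to0$ by (d). The probability measure $\phi(M_p)/(\gamma\lambda^p)$ is supported in $J_p$. By (c), its transform converges to $h\circ\wM_0/\gamma$ as $p\to\infty$, uniformly for $|t|>\varrho$. Its mean therefore converges to some $s_0$. Thus the intervals $J_p$ shrink to $s_0$, and $h(\wM_0(t))=\gamma/(s_0-t)$. One more affine change of $t$ gives $s_0=0$ and $\gamma=1$. Then (N) applies, and
\[
\wM_p(t)=-\lambda^pI/t,\qquad p\ge0.
\]

\emph{Step 3: convergence on the real axis.} We show that for every $p\ge0$,
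\begin{equation}\label{unif}
\Gamma_{j,p}(t)\to-\lambda^pI/t\qquad\text{locally uniformly in }\C\setminus\{0\}.
\end{equation}
Let $\mathbb D$ be an open disk with real center whose closure misses $0$. For large $p$ it misses $J_p$, so the convergence in $\mathbb D$ follows from (b). We proceed by downward induction and assume the convergence in $\mathbb D$ for $p+1$.

On each smaller concentric disk, $\|\im\Gamma_{j,p+1}(t)\|/|\im t|$ is then bounded uniformly for large $j$. Also $\im\Gamma_{j,p}(\ii)\to\lambda^pI$. By Lemma~\ref{along} and symmetry, the rational functions $\mathcal T_j:=\cR'\circ\Gamma_{j,p}$ are uniformly bounded on the smaller disk. By (b) and (N), they converge to $\cL$ at nonreal points. By Vitali's theorem they converge to $\cL$ locally uniformly in $\mathbb D$. Since $\cL$ is nonsingular, the derivatives
\[
\Gamma_{j,p}'(t)=\mathcal T_j(t)^{-1}\bigl(\Gamma_{j,p+1}'(t)\bigr)
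\]
converge locally uniformly in $\mathbb D$. Integration from a nonreal point proves \eqref{unif}.

\emph{Step 4: the contradiction.} The polynomial $q$ has no zeros in $\pm\Un$. Its leading homogeneous part is $\lim_{r\to\infty}r^{-\deg q}q(rX)$, which has no zeros in $\Un$ by Hurwitz's theorem. In particular, it does not vanish at $\ii I$. So $s\mapsto q(sI)$ is a nonconstant polynomial whose roots are real and nonzero. Let $s_*$ be a root of largest modulus, and put $t_*:=-\lambda^\ell/s_*$. Then $\wM_p(t_*)=\lambda^{p-\ell}s_*I$.

By \eqref{unif} and Hurwitz's theorem there are $t_j\to t_*$ with $q(\Gamma_{j,\ell}(t_j))=0$. For large $j$, both $\Gamma_{j,\ell}(t_j)$ and $\Gamma_{j,\ell+1}(t_j)$ are finite. For a suitable fixed $p$ we have $\|\Gamma_{j,p}(t_j)\|<\eta$, so all subsequent values at $t_j$ tend to $0$. On the other hand, for $0\le p<\ell$ the point $\lambda^{p-\ell}s_*I$ lies outside the closed set $\Delta$, by (N) and the choice of $s_*$. Hence $\Gamma_{j,p}(t_j)\notin\Delta$ for these $p$ and large $j$. This contradicts Lemma~\ref{generic} with $k=k_j+j+\ell$.
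\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
If $q$ were constant, the normalized operator would be linear by Lemma~\ref{basic}(ii), and the given operator would be linearizable. So Proposition~\ref{split} applies. The interval $[-1,1]$ is a cell of $\Gamma_0$. By induction and Lemma~\ref{persist}, $\Gamma_k$ has at least $2^{\lfloor k/\nu\rfloor}$ cells with disjoint interiors, and hence at least that many distinct poles. Each nonzero pole gives a zero of the denominator of $\cR^{(k)}$ on the line $X_0+\C I$. This denominator does not vanish identically on the line, because the line meets $\Un$. So the normalized operator satisfies $\deg\cR^{(k)}\ge2^{\lfloor k/\nu\rfloor}-1$.
\end{proof}

\subsection{The cost of the $k$th iterate}

An \emph{exact algorithm} for $\cR^{(k)}$ uses the four arithmetic operations, comparisons and arbitrary constants, and returns $\cR^{(k)}(X)$ for all $X$ in some nonempty open subset of $\Hn$. The algorithm and its constants may depend on $k$ and $\cR$. Thus any preprocessing of the coefficients is free.

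\begin{corollary}\label{cost}
Let $\cR$ be a Pick operator satisfying {\rm(A)}, with $\cL$ primitive. Exactly one of the following holds, with constants that depend on $\cR$.
\begin{enumerate}
\item[(i)] $\cR$ is linearizable, and $\cR^{(k)}$ can be evaluated in $O(\log k)$ operations from $X_*$, $Z$ and $\cL$.
\item[(ii)] Every exact algorithm for $\cR^{(k)}$ takes $\Omega(k)$ steps in the worst case, even with arbitrarily many processors.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\cR$ is linearizable, use \eqref{lin} and repeated squaring of $\cL$. Otherwise we apply Kung's degree argument \cite{kung}. Some branch of the algorithm is followed on a set of positive measure, and so computes $\cR^{(k)}$ as a rational function. After $d$ parallel steps, every intermediate result is a quotient of polynomials of degree at most $2^d$. There are at most $2n^2$ real outputs. Hence $c\beta^k\le\deg\cR^{(k)}\le2n^22^d$.
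\end{proof}

\begin{remark}
Theorem~\ref{thmB} and Corollary~\ref{cost} remain true if $\Hn$ is replaced by the space of real symmetric matrices or by a space of block diagonal Hermitian matrices, and $\C^{n\times n}$ by its complexification. The second case covers coupled Riccati equations. The proofs are unchanged, except that the Russo--Dye theorem is applied to the composition of $\cL$ with $X\mapsto(X+X^T)/2$ or with the projection onto the diagonal blocks.
\end{remark}

\section{Applications and examples}\label{sec5}

\subsection{The stochastic DARE}

Let $X_*\ge0$ be a fixed point of \eqref{sdare}. Put $\widehat R:=\Pi_{22}(X_*)>0$ and $T_i:=A_i-B_i\widehat R^{-1}\Pi_{21}(X_*)$. Completing the square gives, for $Y\in\Hn$,
\begin{equation}\label{shift}
\cR(X_*+Y)=X_*+\cL(Y)-\mathcal K(Y)^H\bigl(\widehat R+\mathcal B(Y)\bigr)^{-1}\mathcal K(Y),
\end{equation}
where $\cL(Y)=\sum_iT_i^HYT_i$, $\mathcal K(Y)=\sum_iB_i^HYT_i$ and $\mathcal B(Y)=\sum_iB_i^HYB_i$. The condition $\rho(\cL)<1$ says that $X_*$ is mean-square stabilizing.

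\begin{theorem}\label{thmS}
Let $n\ge2$, and let the operator \eqref{sdare} be nonaffine. Suppose that {\rm(A)} holds at $X_*\ge0$ and that $\cL$ is primitive. Then $r:=\max_v\rank\cL(vv^H)$ is at least $2$. If $m<n(r-1)$, and in particular if $m<n$, then $\deg\cR^{(k)}$ grows exponentially and every exact algorithm for $\cR^{(k)}$ takes $\Omega(k)$ steps.
\end{theorem}

\begin{proof}
If $r=1$, then all matrices $\cL^k(vv^H)$ have rank at most one, contrary to primitivity. Suppose that \eqref{lin} holds. By Theorem~\ref{thmB} and Corollary~\ref{cost}, it suffices to deduce that $nr\le n+m$.

We first show that $Z>0$. Take $\lambda$ and $\phi$ from \eqref{pf}, and put $b(Y):=\phi(YZY)$ for $Y\in\Hn$. By \eqref{shift} we have $\cR_2(Y)\le0$, so \eqref{second} gives $b(\cL(Y))\le\lambda b(Y)$. Hence
\[
b(Y)\ge\lambda^{-k}b(\cL^k(Y))=O(\lambda^k),
\]
and $b\ge0$. Taking $Y=vv^H$ shows that $Z\ge0$. If $Zv=0$ with $v\ne0$, then $b$ vanishes at all $\cL^k(vv^H)$. One of these matrices is positive definite, so $Z=0$ and $\cR$ is affine. Thus $Z>0$.

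The McMillan degree of a Pick curve \eqref{nev} is $\rank C_\infty+\sum_{j\ge1}\rank C_j$. It is unchanged by inversion and by addition of a constant matrix \cite{kailath}, and therefore by $\cM_Z$. Choose a nonsingular $V=[v_1\ \cdots\ v_n]$ with $\rank\cL(v_jv_j^H)=r$ for all $j$. With $W:=Z^{-1}$, define
\[
Y(t):=WV^{-H}\diag(t-t_1,\dots,t-t_n)V^{-1}W-W,
\]
where the real numbers $t_j$ are distinct and so negative that $Y(0)\ge0$. Since $\cM_Z(Y)=W-W(W+Y)^{-1}W$, we have
\[
\cL\bigl(\cM_Z(Y(t))\bigr)=\cL(W)+\sum_{j=1}^n\frac{\cL(v_jv_j^H)}{t_j-t}.
\]
This curve has McMillan degree $nr$. By \eqref{lin}, so has $\cR(X_*+Y(t))$.

On the other hand, $\widehat R+\mathcal B(Y(t))$ is an $m\times m$ Hermitian pencil that is positive definite at $t=0$. It can be diagonalized by a constant congruence, so its inverse has simple poles whose residues have total rank at most $m$. By \eqref{shift}, the finite poles of $\cR(X_*+Y(t))$ contribute at most $m$ to the McMillan degree. The pole at infinity contributes at most $n$. Hence $nr\le n+m$.
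\end{proof}

\begin{remark}
Some doubling algorithms compute only the orbit of $X_0=0$. The bound of Theorem~\ref{thmS} applies to them too, if they accept all weight matrices in \eqref{Pi} near the given one. Indeed, $Y\mapsto\cR(X_0+Y)-X_0$ is the operator \eqref{sdare} with weight matrix $\Pi(X_0)-\diag(X_0,0)$, which is affine in $X_0$. Its orbit of $0$ gives $\cR^{(k)}(X_0)-X_0$ for all small $X_0$.
\end{remark}

\subsection{The equation with several inverse terms}

Primitivity is not needed in the next result.

\begin{theorem}\label{thmN}
Suppose that the operator \eqref{nme} satisfies {\rm(A)} at a nonsingular $X_*$. Its FPI has the semigroup property if and only if all $A_i$ are scalar multiples of one matrix.
\end{theorem}

\begin{proof}
If the $A_i$ are proportional, then $\cR$ is linear fractional and its iterates have bounded degree. Theorem~\ref{thmA} applies.

Conversely, suppose that \eqref{lin} holds. With $W:=X_*^{-1}$ we have $\cL(Y)=\sum_iA_i^HWYWA_i$ and $\cR(X_*+Y)-X_*=\cL(\cM_W(Y))$. So \eqref{lin} reads
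\[
\cM_Z\circ\cL=\cL\circ\cM_{Z'},\qquad Z':=Z-W.
\]
If $Z'=0$, then $Z=0$ and $W=0$, which is impossible. Both $\cM_Z$ and $\cM_{Z'}$ are automorphisms of $\Gr$, so $\Ram(\cL)=\cM_{Z'}^*\Ram(\cL)$. The divisor $\Ram(\cL)$ is a multiple of the divisor at infinity. The pull-back of the latter is $\det(I+Z'Y)=0$, which has finite points because $Z'\ne0$. Hence $\Ram(\cL)=0$ and $e(\cL)=1$.

Every minor of $\cL(Y)$ is therefore a linear combination of minors of $Y$. Taking $Y=t\,vv^H$ and comparing coefficients of $t^2$ gives $\rank\cL(vv^H)\le1$. So for each $u$ the vectors $A_i^Hu$ are parallel. If some $A_j$ has rank at least two, then the entries of $A_j^Hu$ are linear forms without a common factor, and every $A_i$ is a constant multiple of $A_j$. Otherwise all nonzero $A_i^H$ have the same one-dimensional range. Since $\cL$ is surjective, this happens only for $n=1$, where the assertion is trivial.
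\end{proof}

\subsection{Examples}

\begin{example}\label{exdare}
Consider the DARE with nonsingular $A$ and stabilizing solution $X_*\ge0$. Put $T:=(I+GX_*)^{-1}A$ and $\widehat G:=B(R+B^HX_*B)^{-1}B^H$. Then $\cR(X_*+Y)-X_*=T^H\cM_{\widehat G}(Y)T$, and \eqref{lin} holds with the solution of the Stein equation
\[
Z-TZT^H=\widehat G.
\]
This linearization is classical. If $(A,B)$ is controllable, then $Z>0$ and $X_*-Z^{-1}$ is the minimal, antistabilizing solution.

Now let $H>0$, $B\ne0$ and $m<n$, and add the noise term $\varepsilon\tr(X)I$ to \eqref{dare}. The result is a nonaffine operator \eqref{sdare}. For small $\varepsilon>0$ the implicit function theorem gives a positive definite fixed point satisfying (A), and the new term makes $\cL$ primitive. By Theorem~\ref{thmS}, arbitrarily weak noise raises the exact cost of the $k$th iterate from $O(\log k)$ to $\Omega(k)$.
\end{example}

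\begin{example}
Let $G>0$, and let $\Psi(Y)=\sum_iA_iYA_i^H$ be nonsingular with $\rho(\Psi)<1$. The Pick operator $\cR(X)=(G+\Psi(X^{-1}))^{-1}$ satisfies (A) at some $X_*>0$. It is linearizable with $Z=X_*^{-1}$. Since $\cL$ is primitive whenever $\Psi$ is, the first alternative of Corollary~\ref{cost} does occur for nonaffine operators.
\end{example}

\begin{example}\label{exsharp}
Let $n=2$, $X=[x_{ij}]$ and $E_{22}=\diag(0,1)$. For $\cR(X)=\lambda X+g(x_{11})E_{22}$ with $g(0)=0$, we have $X_*=0$ and
\[
\cR^{(k)}(X)=\lambda^kX+\sum_{j=0}^{k-1}\lambda^{k-1-j}g(\lambda^jx_{11})E_{22}.
\]
\begin{enumerate}
\item[(i)] Let $0<\lambda<1$ and $g(x)=x/(1+x)$. Then $\cR$ is a Pick operator satisfying (A), and $\deg\cR^{(k)}=k+1$. So primitivity cannot be dropped from Theorem~\ref{thmB}.
\item[(ii)] Let $0<\lambda<1$ and $g(x)=x^3$. Then $\cR$ is order preserving on $\Hn$ and satisfies (A), and the degrees are bounded. Here \eqref{second} forces $Z=0$, so $\cR$ is not linearizable. Thus order preservation cannot replace the Pick property in Theorem~\ref{thmA}.
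\item[(iii)] Let $\lambda=1$ and $g(x)=x/(1-x^2)$. Then $\cR$ is a Pick operator with bounded degrees and $\cR_2=0$. Taking $Y=\diag(1,0)$ and then $Y=I$ in \eqref{second} again forces $Z=0$. So $\rho(\cL)<1$ cannot be weakened to $\rho(\cL)\le1$ in Theorem~\ref{thmA}.
\end{enumerate}
\end{example}

\section{Concluding remarks}\label{sec6}

For Pick operators satisfying (A), the semigroup property has a single source: the substitution that linearizes the DARE. When the derivative is primitive and this substitution is unavailable, the plain FPI evaluates $\cR^{(k)}$ optimally up to a factor independent of $k$. In particular, for the equations of Theorem~\ref{thmS}, no other choice of parameters turns the doubling iteration of \cite{gl} into one of fixed size.

The lower bound concerns exact iterates. It does not restrict methods that approximate $X_*$ along another sequence, such as Newton's method. The constant $\beta$ comes from a compactness argument and is not explicit. We have not treated singular $\cL$, nor have we described the imprimitive operators of polynomial degree growth, of which Example~\ref{exsharp}(i) is the simplest.

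\begin{thebibliography}{99}
\bibitem{anderson} B. D. O. Anderson, \emph{Second-order convergent algorithms for the steady-state Riccati equation}, Internat. J. Control, 28 (1978), pp. 295--306.
\bibitem{bv} M. P. Bellon and C.-M. Viallet, \emph{Algebraic entropy}, Comm. Math. Phys., 204 (1999), pp. 425--437.
\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{bhatia} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.
\bibitem{cf} C.-Y. Chiang and H.-Y. Fan, \emph{An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations}, arXiv:2111.08923, 2021.
\bibitem{cflw} E. K.-W. Chu, H.-Y. Fan, W.-W. Lin, and C.-S. Wang, \emph{Structure-preserving algorithms for periodic discrete-time algebraic Riccati equations}, Internat. J. Control, 77 (2004), pp. 767--788.
\bibitem{df} J. Diller and C. Favre, \emph{Dynamics of bimeromorphic maps of surfaces}, Amer. J. Math., 123 (2001), pp. 1135--1169.
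\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{gt} F. Gesztesy and E. Tsekanovskii, \emph{On matrix-valued Herglotz functions}, Math. Nachr., 218 (2000), pp. 61--138.
\bibitem{gh} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.
\bibitem{gl} Z.-C. Guo and X. Liang, \emph{Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically}, arXiv:2207.11220, 2022.
\bibitem{hartshorne} R. Hartshorne, \emph{Algebraic Geometry}, Springer, 1977.
\bibitem{hu} F. Hu, \emph{Degree growth of rational and meromorphic self-maps}, arXiv:2610.18094, 2026.
\bibitem{kailath} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.
\bibitem{kung} H. T. Kung, \emph{New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences}, J. ACM, 23 (1976), pp. 252--261.
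\bibitem{lc} M. M. Lin and C.-Y. Chiang, \emph{On the semigroup property for some structured iterations}, arXiv:1811.00758, 2018.
\bibitem{llxll} C. Liu, T. Li, J. Xue, R.-C. Li, and W.-W. Lin, \emph{A unifying framework for doubling algorithms}, arXiv:2602.07250, 2026.
\bibitem{nogin} D. Yu. Nogin, \emph{Codes associated to Grassmannians}, in Arithmetic, Geometry and Coding Theory (Luminy, 1993), de Gruyter, 1996, pp. 145--154.
\bibitem{poloni} F. Poloni, \emph{Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction}, arXiv:2005.08903, 2020.
\bibitem{pr} E. R. Pujals and R. K. W. Roeder, \emph{Two-dimensional Blaschke products: degree growth and ergodic consequences}, arXiv:0809.2340, 2008.
\bibitem{st} A. Sola and R. Tully-Doyle, \emph{Dynamics of low-degree rational inner skew-products on $\mathbb T^2$}, arXiv:2109.03437, 2021.
\bibitem{zalcman} L. Zalcman, \emph{A heuristic principle in complex function theory}, Amer. Math. Monthly, 82 (1975), pp. 813--817.
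\end{thebibliography}

\end{document}
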